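# The Modified Cross-Entropy Policy Update Can Take Exponential Time: Its Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified cross-entropy update of Laroche and Tachet des Combes (2022) was designed to improve a policy monotonically while discarding outdated preferences quickly. It converges asymptotically in $\mathcal O(t^{-1})$, and with two actions it undoes $n$ updates in $\mathcal O(\log n)$ steps. We determine how far these guarantees extend. With $K\ge3$ actions, unlearning can take linear time, and the delays compound. We construct MDPs with $n+\mathcal O(1)$ states on which the update needs $\Omega(\beta^n)$ steps, where $\beta>(K+2)/4$ is an explicit function of $K$ and the step size. This happens with an exact critic, a uniform initial policy, a unique optimal policy, and no ties. We also prove a matching upper bound: the worst-case error after $t$ steps is $\Theta(t^{-\alpha})$, where $\alpha=\min\{1,\log(1/\gamma)/\log\beta\}$.

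## 1 INTRODUCTION

An actor must follow targets that move as the rest of its policy improves. Laroche and Tachet des Combes (2022), hereafter LT, showed that policy gradient updates do this poorly: they need $n$ steps to undo $n$ steps, and along a chain of decisions the delay doubles at every link. Their remedy is to train the actor by cross-entropy toward the greedy action. Since this can decrease the value, they modify it to penalize all non-greedy actions equally.

For the resulting update $U_{\rm MCE}$, LT prove monotonicity, an asymptotic rate of $\mathcal O(t^{-1})$, logarithmic unlearning, and an $\mathcal O(n\log n)$ bound for a chain of $n$ decisions with prescribed targets. The rate applies only after an unquantified, MDP-dependent time. The last two results concern two actions. It is therefore natural to ask whether $U_{\rm MCE}$ is efficient on general MDPs.

We show that it is not. The update slows down only when a single action holds most of the probability. If two actions take turns being greedy, neither does, so both logits grow linearly and all other actions become exponentially unlikely. The difficulty is to sustain this alternation for exponentially many steps in a small MDP, although every action value increases monotonically. We do so with a clock of constant size that is driven by the learning process itself. We then prove that no MDP is worse than this one, up to a constant factor in the error.

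Our contributions are the following, with proofs in Appendix A.

- We find the worst-case rate of $U_{\rm MCE}$ for every discount factor, number of actions, and constant step size.
- We find its worst-case unlearning time up to an additive constant.
- We prove a lower bound exponential in the number of states, under the assumptions of LT's convergence theorem.
- We show that redundant actions also cause exponential delays with a noisy critic and any bounded step-size schedule.

## 2 THE POLICY UPDATES

We consider finite MDPs with actions $\{1,\dots,K\}$, rewards in $[-1,1]$, and discount factor $\gamma\in(0,1)$. An action may terminate the episode, and the terminal state is not counted. The policy is $\pi_t(a|s)\propto e^{\theta_t(s,a)}$, with $\theta_0=0$. Its exact values are $v_t,q_t$, and the optimal values are $v_\star,q_\star$. At each step, every state *reinforces* a greedy action $a_t(s)\in\arg\max_a q_t(s,a)$.

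### 2.1 Cross-entropy updates: $U_{\rm CE}$ and $U_{\rm MCE}$

Let $w$ be the learning rate times the state weight. As in LT's domino setting, we hold it fixed and equal across states. The update $U_{\rm CE}$ adds $w(\mathbb 1_{a=a_t(s)}-\pi_t(a|s))$ to $\theta_t(s,a)$. The update $U_{\rm MCE}$ gives the greedy logit the same increment, and subtracts a fraction $1/(K-1)$ of it from each other logit.

Softmax is invariant under shifts. With $\eta\doteq wK/(K-1)$, the update $U_{\rm MCE}$ is therefore equivalent to

$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta\,\mathbb 1_{a=a_t(s)}\big(1-\pi_t(a|s)\big).\tag{1}$$

We use this form throughout. Let $\sigma(x)\doteq1/(1+e^{-x})$. The function $2x/\sigma(x)$ is strictly increasing, so we may define $\rho>0$ and $\beta$ by

$$2\rho=\eta\,\sigma(\rho),\qquad \beta\doteq1+(K-2)\frac\rho\eta .$$

As $\eta$ grows from $0$ to $\infty$, the ratio $\rho/\eta$ increases from $1/4$ to $1/2$. Hence $(K+2)/4<\beta<K/2$ when $K\ge3$.

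### 2.2 Related updates and lower bounds

The closest lower bound is due to Li et al. (2023), who show that softmax policy gradient can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ steps. From them and from LT we borrow the idea of a chain in which each state waits for its successor. Their slowdown, like the gravity well of Mei et al. (2020), comes from the small update that an unlikely action receives. It does not carry over to (1), where an unlikely greedy action receives almost the full step.

Su et al. (2023) and Mei and Osband (2026) analyze other monotone updates. Oren et al. (2024, Appendix A.3) use alternating targets to defeat a different greedification operator. Natural policy gradient has an $\mathcal O(t^{-1})$ rate that is uniform over MDPs (Agarwal et al., 2021), so such a guarantee is attainable in principle. We know of no earlier uniform rate or exponential lower bound for $U_{\rm MCE}$.

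## 3 THEORETICAL ANALYSIS

Table 1 places our results next to those of LT.

| | $K=2$ | $K\ge3$ |
|---|---|---|
| Asymptotic rate on a fixed MDP with a unique optimal policy | $\mathcal O(t^{-1})$ | $\mathcal O(t^{-1})$ |
| Worst-case error at time $t$ | $\Theta(t^{-1})$ ★ | $\Theta(t^{-\alpha})$ ★ |
| Unlearning $n$ updates | $\mathcal O(\log n)$ | $\rho n/\eta+\mathcal O(1)$ ★ |
| Chain of $n$ decisions | $\mathcal O(n\log n)$, prescribed targets | $\Omega(\beta^n)$, true values ★ |

*Table 1: Properties of $U_{\rm MCE}$. Stars mark the results proved here.*

### 3.1 Worst-case convergence rates

Fix $K,\eta,\gamma$. Let $\mathcal E_t$ be the supremum of $\|v_\star-v_t\|_\infty$ over all finite MDPs and all tie-breaking rules.

**Theorem 1 (Worst-case rate of $U_{\rm MCE}$).** *For all $K\ge2$, $\eta>0$ and $\gamma\in(0,1)$,*

$$\mathcal E_t=\Theta(t^{-\alpha}),\qquad \alpha=\begin{cases}1&\text{if }\gamma\beta\le1,\\ \log(1/\gamma)/\log\beta&\text{if }\gamma\beta>1,\end{cases}$$

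*with constants depending only on $K,\eta,\gamma$. The lower bound is attained by MDPs with a unique optimal policy and $\mathcal O(\log t)$ states.*

LT's rate can thus be made uniform over MDPs exactly when $\gamma\le1/\beta$. With two actions this always holds. With more actions it fails for every $\gamma\ge4/5$, whatever the constant step size. For $K=4$ and $\gamma=0.99$, the parameters of LT's random MDPs, the exponent is below $0.025$.

The upper bound does not require a unique optimal policy. For constant equal weights and uniform initialization, it therefore also confirms LT's conjecture that convergence does not depend on this assumption.

### 3.2 Unlearning with more than two actions

Consider a single state in which $n$ arbitrary actions have been reinforced. We then reinforce one action until its probability is at least $1/K$. Let $n'$ be the largest number of steps this can take.

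**Theorem 2 (Unlearning).** *For fixed $K\ge3$ and any fixed step size:*

*(i) $U_{\rm MCE}$ has $n'=\rho n/\eta+\mathcal O(1)$, attained by alternating between two other actions.*

*(ii) $U_{\rm CE}$ has $n'=\mathcal O(\log n)$.*

The modification that restores monotonicity is therefore the cause of slow unlearning.

Part (i) also explains $\beta$. While a state waits $T$ steps for its successor, two poor actions can gain a lead of $\rho T$. If the other $K-2$ actions then share the updates, they need about $(K-2)\rho T/\eta$ steps to catch up. The total is $\beta T$.

### 3.3 Domino effect with an exact critic

**Theorem 3 (Exponential time).** *Let $K\ge3$ and $\eta>0$. There are constants $N$ and $c>0$, depending only on $K$ and $\eta$, with the following property. For every $\gamma\in(0,1)$ and $n\ge1$, there is an MDP with $n+N$ states, including a state $s_n$, such that:*

*(i) $v_\star(s_n)-v_t(s_n)\ge c\gamma^n$ for all $t\le\beta^n/\eta$.*

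*(ii) The optimal policy is unique, and so is the greedy action in every state at every step.*

*(iii) If $K=3$, then $v_\star(s)-q_\star(s,a)\ge c\gamma^{n+1}$ for every state $s$ and suboptimal action $a$.*

Take $n\ge2$ and $\gamma=1-1/n$, so that $\gamma^n\ge1/4$. Reaching a constant accuracy then takes $\Omega(\beta^{|\mathcal S|})$ steps. With three actions, this holds even though all optimal action gaps are bounded below by a constant.

The MDP is a chain attached to a clock. Each clock state reinforces two actions in a periodic pattern, so the probability of its remaining actions decays at a periodically varying speed. Comparing these probabilities across clock states reveals $t$ modulo the period. We encode the comparison in the transition probabilities. It tells the chain when to alternate, and it tells the clock states how to continue their own patterns.

*Limitations.* The constant $N$ comes from the Weierstrass theorem and is not explicit. Also, the margins between alternating actions become extremely small, so an inexact critic would not reproduce the clock. The next result needs no clock.

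### 3.4 Domino effect with noise and decaying weights

We now allow any deterministic schedule $\eta_t\in(0,\bar\eta]$ with infinite sum in (1). The reinforced action maximizes $q_t(s,a)+\xi_t(s,a)$, where the errors $\xi_t(s,a)$ are i.i.d. and possibly zero. Ties are broken uniformly at random.

**Theorem 4 (Redundant actions).** *Let $K\ge3$ and $\bar\eta>0$. There is $c>0$ such that, for every $\gamma\in(0,1)$ and $n\ge1$, some deterministic acyclic MDP with $n+1$ states has the following property. For every such schedule and every error distribution with $|\xi|\le c\gamma^{n+1}/n^2$, with probability at least $0.99$,*

$$v_\star(s_n)-v_t(s_n)\ge c\gamma^n\quad\text{for all }t\text{ with}\quad\sum_{u<t}\eta_u\le\Big(\frac{K+2}4\Big)^n .$$

This MDP is a variant of LT's chain domain in which the tempting action appears twice. LT tested duplicates of the *optimal* action and saw only a slight delay. Theorem 4 with $K=3$ shows that one duplicate of the *suboptimal* action can make the delay exponential.

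## 4 CONCLUSION

The fast unlearning of $U_{\rm MCE}$ is specific to two actions. With three or more, each additional decision can multiply the learning time by $\beta$, and this effect determines the worst-case rate. Our results are worst-case statements for tabular policies with equal state weights, and they are consistent with LT's theorems and experiments. We leave open whether the exponential delay survives random reward perturbations of inverse-polynomial size when the critic is exact.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22.

Laroche, R. and Tachet des Combes, R. (2022). Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. *AISTATS*. arXiv:2202.07496.

Li, G., Wei, Y., Chi, Y., and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*. arXiv:2102.11270.

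Mei, J. and Osband, I. (2026). Delightful gradients accelerate corner escape. arXiv:2605.11908.

Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., and Schuurmans, D. (2020). Escaping the gravitational pull of softmax. *NeurIPS*.

Oren, Y. et al. (2024). Value improved actor critic algorithms. arXiv:2406.01423.

Su, H.-E., Chen, Y.-J., Hsieh, P.-C., and Liu, X. (2023). Coordinate ascent for off-policy RL with global convergence guarantees. *AISTATS*.

Turakainen, P. (1969). Generalized automata and stochastic languages. *Proceedings of the AMS*, 21.

## A THEORY

### A.1 Notations and preliminaries

We omit $s$ when discussing a single state. Under (1), logits are nonnegative and nondecreasing. Write $\tau_t\doteq\sum_{u<t}\eta_u$, and set $\bar\eta=\eta$ for constant steps. We use four facts.

**Monotonicity (LT).** With an exact critic, $q_{t+1}\ge q_t$. Indeed, (1) lowers the probability of every action except a greedy one, so the policy improvement theorem applies.

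**Odds.** Let $o_t(a)\doteq\pi_t(a)/(1-\pi_t(a))$. Reinforcing $a$ maps $o$ to $oe^{\eta_t/(1+o)}\le o+e^{\eta_t}-1$, by convexity. Reinforcing another action lowers $o$. Hence

$$o_t(a)\le1+e^{\bar\eta}\tau_t,\qquad 1-\pi_t(a)\ge\frac1{2+e^{\bar\eta}\tau_t}.\tag{2}$$

This is a form of LT's logarithmic growth bound.

**A potential.** Let $\Psi(x)\doteq x+e^x$. Since $\Psi$ is convex and $\Psi'(x)\sigma(-x)=1$,

$$x'\ge x+\eta\sigma(-x)\implies\Psi(x')\ge\Psi(x)+\eta.\tag{3}$$

**Speed limit.** For constant steps and any sequence of reinforced actions,

$$\max_a\theta_t(a)\le\rho t+C,\tag{4}$$

where $C$ depends only on $K,\eta$. This is Lemma 4 in Section A.5. Lemma 6 shows that alternation attains it up to an additive constant.

### A.2 Rates proofs (Section 3.1)

Consider one state and an arbitrary sequence $(a_u)$. Let $\ell_t(a)\doteq1+\max\{u<t:a_u=a\}$, or $0$ if $a$ has not been reinforced. Then $\theta_t(a)=\theta_{\ell_t(a)}(a)$.

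**Lemma 1 (Stale actions).** *There is $C_1=C_1(K,\eta)$ such that, for all $t\ge2$ and all $a$,*

$$t-\ell_t(a)\le\frac{K-2}\eta\,\theta_t(a)+C_1\log t+\frac2{\eta\pi_t(a)}.$$

*Proof.* Let $\ell=\ell_t(a)$ and $S_u\doteq\sum_{a'\ne a}\Psi(\theta_u(a')-\theta_u(a))$. Each step $u\in[\ell,t)$ reinforces some $a'\ne a$, and $\pi_u(a')\le\sigma(\theta_u(a')-\theta_u(a))$. By (3), $S_t-S_\ell\ge\eta(t-\ell)$.

Since $\Psi(x)\le2e^x$, we have $S_t\le2/\pi_t(a)$. Since $\Psi(x)\ge x$, we have $-S_\ell\le\sum_{a'\ne a}(\theta_\ell(a)-\theta_\ell(a'))$. The smallest term of this sum is at most $\log(Ko_\ell(a))$, and each of the other $K-2$ terms is at most $\theta_t(a)$. Bounding the odds by (2) finishes the proof. ∎

**Lemma 2 (Age of the policy).** *Let $b\ge\beta$ and $b>1$. There is $B=B(K,\eta,b)\ge1$ such that $\psi(x)\doteq x+\sqrt x+B$ satisfies, for every sequence and every $t\ge0$,*

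$$\sum_a\frac{\pi_t(a)}{\psi(\ell_t(a))}\le\frac b{\psi(t+1)}.$$

*Proof.* Write $\pi_a=\pi_t(a)$ and $\ell_a=\ell_t(a)$. Call $L\in[1,t]$ *admissible* if $\pi_a(L-\ell_a)\le2/\eta$ for all $a$. Since $\psi(L)-\psi(\ell)\le2(L-\ell)^+$,

$$\psi(L)\sum_a\frac{\pi_a}{\psi(\ell_a)}\le1+R,\qquad R\doteq\sum_a\frac{2\pi_a(L-\ell_a)^+}{\psi(\ell_a)}.$$

It suffices to find $L$ with $1+R\le b\psi(L)/\psi(t+1)$. We first do so for $t\ge t_0$. Neither $t_0$ nor the implicit constants will depend on $B$.

*Case 1: every action with $\ell_a<t/(2b)$ has $\pi_a\le t^{-2}$.* By (4), $\theta_t(a)\le\rho\ell_a+C$. Lemma 1 then gives

$$t-\beta\ell_a\le C_2\log t+\frac2{\eta\pi_a}$$

for a constant $C_2$. So $L=t/b-C_2\log t$ is admissible for large $t$. An action with $\ell_a<t/(2b)$ contributes at most $2/t$ to $R$, and any other action contributes at most $8b/(\eta t)$. Thus $R=\mathcal O(1/t)$. For large $t$,

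$$b\psi(L)-\psi(t+1)=(\sqrt b-1)\sqrt t+(b-1)B-\mathcal O(\log t)\ge\tfrac{\sqrt b-1}2(\sqrt t+B).$$

Also $\psi(t+1)\le3\sqrt t(\sqrt t+B)$. Therefore $b\psi(L)/\psi(t+1)\ge1+(\sqrt b-1)/(6\sqrt t)$, which exceeds $1+R$ for large $t$.

*Case 2: some action has $\ell_a<t/(2b)$ and $\pi_a>t^{-2}$.* No logit exceeds the logit of this action by more than $2\log t$. By (4), all logits are at most $\rho t/(2b)+\mathcal O(\log t)$. Lemma 1 and $\beta\le b$ give, for every action $a'$,

$$\frac{b+1}{2b}\,t-\ell_{a'}\le\mathcal O(\log t)+\frac2{\eta\pi_{a'}}.$$

Since $(b+2)/3<(b+1)/2$, the number $L=\frac{b+2}{3b}(t+1)$ is admissible for large $t$. Then $R\le4K/(\eta B)$, while concavity gives $b\psi(L)/\psi(t+1)\ge(b+2)/3$. It suffices to take $B\ge12K/(\eta(b-1))$.

Finally, enlarge $B$ so that $\psi(t_0)\le bB$. For $t<t_0$, the sum in the statement is at most $1/B\le b/\psi(t+1)$. ∎

**Proof of Theorem 1.** *Upper bound.* Take $b=\max\{\beta,1/\gamma\}$, so that $\gamma b^\alpha=1$. Let $E_t=\|v_\star-v_t\|_\infty$ and $A=2B^\alpha/(\gamma(1-\gamma))$. We prove $E_t\le A\psi(t+1)^{-\alpha}$ by strong induction.

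Fix $s$ and $a$, and let $\ell=\ell_t(a)$ in state $s$. If $\ell\ge1$, then $a$ was greedy at time $\ell-1$. By monotonicity,

$$q_t(s,a)\ge\max_{a'}q_{\ell-1}(s,a')\ge v_\star(s)-\gamma E_{\ell-1}.$$

Hence $v_\star(s)-q_t(s,a)\le\gamma A\psi(\ell)^{-\alpha}$. This also holds when $\ell=0$, because its right side is then $2/(1-\gamma)$. We average over $a\sim\pi_t(\cdot|s)$ and use Jensen's inequality, valid since $\alpha\le1$, followed by Lemma 2:

$$v_\star(s)-v_t(s)\le\gamma A\Big(\frac b{\psi(t+1)}\Big)^\alpha=A\psi(t+1)^{-\alpha}.$$

*Lower bound.* Take one state whose actions all terminate, one with reward $0$ and the others with reward $-1$. By (2), its error is $\Omega(1/t)$. This settles the case $\gamma\beta\le1$.

If $\gamma\beta>1$, then $K\ge3$. For $\eta t>1$, apply Theorem 3 with $n=\lceil\log_\beta(\eta t)\rceil$. The error is at least $c\gamma^n\ge c\gamma(\eta t)^{-\alpha}$. ∎

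### A.3 Unlearning proofs (Section 3.2)

**Proof of Theorem 2.** *(i)* Let $x$ be the log-odds of the action to be restored. By (4), initially $\Psi(x)\ge x\ge-\rho n-\mathcal O(1)$. By (3), each reinforcement adds at least $\eta$ to $\Psi(x)$. Once $\Psi(x)\ge1$, the action has probability at least $1/2$. This gives the upper bound.

Conversely, $n$ alternating steps on actions 1 and 2 produce a logit of at least $\rho n-\mathcal O(1)$, by Lemma 6. Action 3 must come within $\log K$ of it, and gains at most $\eta$ per step.

*(ii)* Under $U_{\rm CE}$ the logits sum to zero, so $Z=\sum_ae^{\theta(a)}\ge1$. A step multiplies $e^{-\theta(a)}$ by at most $e^{w\pi(a)}\le1+e^w\pi(a)$, and so increases it by at most $e^w/Z\le e^w$. After $n$ steps, every logit is at least $-\log(1+e^wn)$. All differences between logits are therefore at most $K\log(1+e^wn)$. While the restored action has probability below $1/K$, it gains at least $w/2$ per step on every other action. ∎

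### A.4 Domino proofs (Sections 3.3 and 3.4)

#### A.4.1 The chain

Fix $b>1$ and a large constant $T_0$. Define

$$T_h\doteq bT_{h-1}-T_{h-1}^{2/3},\qquad\varepsilon_h\doteq\frac1{2(h+2)^2},\qquad c_0\doteq\frac1{2+e^{\bar\eta}T_0},\qquad c_h\doteq c_0\gamma^h\frac{h+2}{2(h+1)}.$$

For large $T_0$ we have $T_h\ge\sqrt b\,T_{h-1}$, and then $\sum_hT_h^{-1/3}\le1/2$. Thus

$$T_h=b^hT_0\prod_{k<h}\big(1-T_k^{-1/3}/b\big)\ge b^hT_0/2\ge b^h.$$

We may therefore choose $T_0$, independently of $n$ and $\gamma$, so that for all $h\ge1$,

$$K\exp\Big(2T_{h-1}^{3/5}-\frac{T_{h-1}^{2/3}}{K-2}\Big)\le\varepsilon_h.\tag{5}$$

The chain has states $s_0,\dots,s_n$.

- In $s_0$, all actions terminate. Action $K$ has reward $0$ and the others have reward $-1$.
- In $s_h$ with $h\ge1$, the *decoys* 1 and 2 terminate with reward $-c_h$. The *advancing* actions $3,\dots,K$ move to $s_{h-1}$ with reward $0$.

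All optimal values are zero. Let $v^0_t$ be the value of $\pi_t$ in this chain. We say that $s_h$ is *standing* at time $t$ if $v^0_t(s_h)\le-(1-\varepsilon_h)c_h$.

Note that $c_{h+1}=\gamma(1-2\varepsilon_h)c_h$. So when $s_h$ is standing, with $h\le n$, paying $c_{h+1}$ is better than moving to $s_h$ by at least

$$\gamma\varepsilon_hc_h\ge3\delta,\qquad\delta\doteq\frac{c_0\gamma^{n+1}}{12(n+2)^2}.\tag{6}$$

Suppose each $s_h$ with $h\ge1$ is given a sequence of decoys $(i_t)$ and a sequence of advancing actions $(j_t)$. We call them *balanced* if, writing $T=T_{h-1}$:

- **(a)** Starting from zero logits and reinforcing $i_t$ at all steps with $\tau_t\le T$ brings some decoy logit to at least $\frac{b-1}{K-2}T-T^{3/5}$.
- **(b)** For each advancing action $j$, the sum of $\eta_t$ over the steps with $T<\tau_t\le T_h$ and $j_t=j$ is at most $\frac{T_h-T}{K-2}+T^{3/5}$.

We call step $t$ *regular* if $s_0$ reinforces $K$, each $s_h$ with $h\ge1$ reinforces its $i_t$ or its $j_t$, and it reinforces $i_t$ whenever $s_{h-1}$ is standing.

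**Lemma 3 (Dominoes).** *Suppose the sequences are balanced and all steps before $t$ are regular. Then $s_h$ is standing at time $t$ whenever $\tau_t\le T_h$.*

*Proof.* We use induction on $h$, for all such $t$ at once. The case $h=0$ follows from (2). Let $h\ge1$ and $T=T_{h-1}$.

If $\tau_t\le T$, then $s_{h-1}$ is standing. By (6), every action in $s_h$ has value at most $-c_h$, so $s_h$ is standing.

If $T<\tau_t\le T_h$, then $s_h$ reinforced $i_u$ at every step with $\tau_u\le T$. So (a) bounds one decoy logit from below, and (b) bounds every advancing logit from above. The two bounds differ by $T^{2/3}/(K-2)-2T^{3/5}$. By (5), the advancing actions have total probability at most $\varepsilon_h$. All rewards are nonpositive, so $s_h$ is standing. ∎

#### A.4.2 Proof of Theorem 3

Take $b=\beta$. Fix a multiple $P$ of $2(K-2)$ with $(P-1)\sigma(-2\eta)\ge3$.

For $i\in\mathbb Z_P$, *pattern $i$* reinforces action 2 when $t\equiv i\pmod P$, and action 1 otherwise. Let $y_i(t)$ be the total probability of actions $3,\dots,K$ after $t$ steps of pattern $i$, and let $y(t)=(y_i(t))_i$. For each $J\subseteq\mathbb Z_P$, Lemma 7 provides a polynomial $F_J$ without constant term such that

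$$F_J(y(t))>0\ \text{ if }t\bmod P\in J,\qquad F_J(y(t))<0\ \text{ otherwise}.\tag{7}$$

Let $\mathcal W$ be the set of nonconstant monomials in $y_0,\dots,y_{P-1}$ of degree at most $\max_J\deg F_J$. It depends only on $K$ and $\eta$. Write $F_J=\sum_{m\in\mathcal W}f_{J,m}\,m$, and fix a factorization $m=y_{i(m)}m'$ of each $m\in\mathcal W$.

**Step 1: construction.** Add to the chain two *clock states* $m^+$ and $m^-$ for each $m\in\mathcal W$, so that $N=2|\mathcal W|+1$. In a clock state, decoys terminate with reward $-c_{n+1}$, and advancing actions move to $s_n$ with reward $0$. Call this MDP $M_0$.

Let $\zeta\doteq\delta(1-\gamma)^2/2$. For a small enough $\kappa>0$, the formula

$$\mu_J(m^\pm)\doteq\frac1{2|\mathcal W|}\pm\frac{\kappa f_{J,m}}{(\zeta\gamma)^{\deg m}}$$

defines a probability distribution on the clock states for every $J$. Representing signed coefficients as deviations from a uniform distribution is a classical device for probabilistic automata (Turakainen, 1969). To *read $J$* means to receive reward $0$ and move to a state drawn from $\mu_J$.

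We define an MDP $M$ from $M_0$. State $s_0$ is unchanged. Elsewhere, each action has its $M_0$ outcome with probability $1-\zeta$, and the following outcome with probability $\zeta$.

| State | Action | Outcome |
|---|---|---|
| $s_h$ | $i\in\{1,2\}$ | read $\{k:k\equiv i\pmod2\}$ |
| $s_h$ | $j\ge3$ | read $\{k:k\equiv j\pmod{K-2}\}$ |
| $m^\pm$ | $1$ | read $\mathbb Z_P\setminus\{i(m)\}$ |
| $m^\pm$ | $2$ | read $\{i(m)\}$ |
| $m^\pm$, $\deg m\ge2$ | $j\ge3$ | move to $(m')^\pm$ with reward $0$ |
| $m^\pm$, $\deg m=1$ | $j\ge3$ | terminate with reward $\pm\gamma/2$ |

For a fixed policy, let $D$ be the largest difference between its action values in $M$ and in $M_0$. The Bellman equations give $D\le\gamma D+2\zeta/(1-\gamma)$. Therefore

$$D\le\delta\quad\text{for every policy}.\tag{8}$$

**Step 2: reading the clock.** Suppose that before time $t$ both states $m^\pm$ have followed pattern $i(m)$, for every $m$. These two states then have the same policy, and their decoys have identical outcomes. So $\Delta_m\doteq v_t(m^+)-v_t(m^-)$ satisfies

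$$\Delta_m=\zeta\gamma\,y_{i(m)}(t)\,\Delta_{m'},$$

with the convention $\Delta_1=1$ for the constant monomial. Hence $\Delta_m=(\zeta\gamma)^{\deg m}m(y(t))$, and

$$\mathbb E_{s\sim\mu_J}[v_t(s)]=\bar v_t+\kappa F_J(y(t)),$$

where $\bar v_t$ is the average value of the clock states. Now compare two actions that have the same $M_0$ outcome and that both read a set. By (7), if only one of the sets contains $t\bmod P$, the action reading it is strictly better.

**Step 3: the clock keeps running.** In each $s_h$, let $i_t$ be the decoy congruent to $t$ modulo $2$. Let $j_t$ be the advancing action congruent to $t$ modulo $K-2$. These sequences are balanced for large $T_0$. Condition (a) follows from Lemma 6 and $(\beta-1)/(K-2)=\rho/\eta$. In condition (b), the sum is at most $(T_h-T)/(K-2)+2\eta$.

We claim that, under any tie-breaking, every step with $\eta t\le T_n$ is regular and continues all clock patterns. Suppose this holds before time $t$.

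- In the clock states, Lemma 3 shows that $s_n$ is standing. By (6) and (8), the decoys are strictly better than the advancing actions. By Step 2, the better decoy is the one prescribed by the pattern.
- In $s_h$ with $h\ge1$, Step 2 shows that $i_t$ is the unique best decoy and $j_t$ is the unique best advancing action. If $s_{h-1}$ is standing, then $i_t$ beats $j_t$, by (6) and (8).
- In $s_0$, action $K$ is always the unique greedy action.

This proves the claim. By Lemma 3 and (8), for all $t\le\beta^n/\eta$,

$$v_\star(s_n)-v_t(s_n)\ge(1-\varepsilon_n)c_n-2\delta>c_0\gamma^n/4.$$

If $K=3$, every optimal action gap is at least $c_{n+1}$ in $M_0$. In $M$ it is therefore at least $c_{n+1}-2\delta>c_0\gamma^{n+1}/4$. So $M$ satisfies (i) and (iii) strictly, with $c=c_0/4$.

**Step 4: removing ties.** A history of reinforced actions determines the policies, regardless of the rewards. There are finitely many histories up to time $\beta^n/\eta$. A history that is not a possible run on $M$ violates greediness by a strict inequality, which persists under small changes of the mean rewards. Thus every run for nearby rewards is, up to that time, a possible run on $M$. By continuity, (i) and (iii) hold for all nearby rewards.

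For a fixed policy $\pi$, the map from mean rewards to $q_\pi$ is a linear bijection. A tie under $\pi$ therefore confines the rewards to finitely many hyperplanes. Only countably many policies are deterministic or arise from a finite history. So almost every nearby reward vector with entries in $[-1,1]$ also satisfies (ii). ∎

#### A.4.3 Proof of Theorem 4

Use the chain alone, with $b=(K+2)/4$. Implement tie-breaking by a fresh uniformly random ranking of the actions in each state at each step. In $s_h$, let $i_t$ be the decoy with the largest error, and let $j_t$ be the advancing action with the largest error. Equal errors are resolved by the ranking. Each of these sequences is i.i.d. and uniform. If $|\xi|\le\delta$, then (6) shows that every step is regular.

It remains to check balance. In the process described in (a), the average of the two decoy logits has increments in $[0,\eta_t]$, with conditional mean

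$$\frac{\eta_t}4\big(2-\pi_t(1)-\pi_t(2)\big)\ge\frac{\eta_t}4=\frac{b-1}{K-2}\,\eta_t.$$

The steps involved have total weight at least $T_{h-1}$. Each sum in (b) has independent terms in $[0,\eta_t]$, and mean at most $(T_h-T_{h-1}+\bar\eta)/(K-2)$. In both cases $\sum\eta_t^2\le\bar\eta(bT_{h-1}+\bar\eta)$.

For large $T_0$, the Azuma–Hoeffding inequality shows that balance fails in $s_h$ with probability at most $K\exp(-c'T_{h-1}^{1/5})$, where $c'=c'(K,\bar\eta)>0$. Enlarging $T_0$ makes the sum over all $h\ge1$ at most $0.01$. Lemma 3 and $T_n\ge b^n$ then give the theorem with $c=c_0/108$. ∎

### A.5 Technical lemmas

This section concerns one state and a constant step size.

**Lemma 4 (Speed limit).** *Inequality (4) holds for every sequence of reinforced actions.*

*Proof.* The tangent to the exponential at $\log(7/2)$ gives $1+e^\rho\ge7\rho/2$, so $2\rho\sigma(-\rho)\le4/7$. Define $\lambda>0$ by

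$$e^{-\lambda\rho}=1-2\rho\sigma(-\rho).$$

The inequality $e^\rho-e^{-\rho}>2\rho$ gives $\lambda<1$. Also $\eta\lambda<4\rho\lambda\le4\log(7/3)<4$.

Let $\Phi\doteq\lambda^{-1}\log\sum_ae^{\lambda\theta(a)}$. It dominates every logit and starts at $\lambda^{-1}\log K$. It suffices to show that one step increases $\Phi$ by at most $\rho$.

Suppose the reinforced action $a$ has probability $\sigma(x)$, so that its logit gains $u=u(x)=\eta\sigma(-x)$. Since $\lambda<1$,

$$\sum_{a'\ne a}e^{\lambda\theta(a')}\ge\Big(\sum_{a'\ne a}e^{\theta(a')}\Big)^\lambda.$$

The share of $a$ in the sum defining $\Phi$ is therefore at most $\sigma(\lambda x)$. So $\Phi$ increases by at most

$$\varphi(x)\doteq\frac1\lambda\log\frac{1+e^{\lambda(x+u)}}{1+e^{\lambda x}}.$$

Using $u'=-u\sigma(x)$, we find

$$\varphi'(x)=u\,\sigma(x)\,\sigma(\lambda(x+u))\,\big(G(x)-1\big),\qquad G(x)\doteq\frac{\sigma(-\lambda x)}{\sigma(x)}\cdot\frac{1-e^{-\lambda u}}u.$$

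For $x\ge0$, we have $G(x)\le\lambda<1$. For $x\le0$,

$$(\log G)'=-\lambda\sigma(\lambda x)-\sigma(-x)+\sigma(x)\Big(1-\frac{\lambda u}{e^{\lambda u}-1}\Big).$$

Since $z/(e^z-1)\ge1-z/2$, the last term is at most $\lambda u/4\le\sigma(-x)$. So $G$ is strictly decreasing on $(-\infty,0]$.

At $x=-\rho$ we have $u=2\rho$, and $G=1$ by the definition of $\lambda$. Hence $\varphi$ attains its maximum there, and $\varphi(-\rho)=\rho$. ∎

**Lemma 5 (Perturbed iteration).** *Let $H$ be continuously differentiable on a closed interval $I$, with a fixed point $x_*$. Suppose $|H'(x_*)|<1$, and $|H(x)-x_*|<|x-x_*|$ for $x\ne x_*$. If $x_k\in I$ and $x_{k+1}-H(x_k)\to0$ geometrically, then $x_k\to x_*$ geometrically.*

*Proof.* The perturbations are summable, so $(x_k)$ is bounded. The ratio $|H(x)-x_*|/|x-x_*|$ extends continuously to $x_*$. It is therefore at most some $\nu<1$ on a compact interval containing the sequence. Iterate the inequality $|x_{k+1}-x_*|\le\nu|x_k-x_*|+|x_{k+1}-H(x_k)|$. ∎

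**Lemma 6 (Alternation).** *If actions 1 and 2 are reinforced alternately, then $\theta_t(1)+\theta_t(2)=2\rho t+\mathcal O(1)$.*

*Proof.* Let $z_t$ be the logit of the waiting action minus that of the reinforced action. Let $y_t$ be the total probability of actions $3,\dots,K$. The increment $u_t$ satisfies

$$u_t=\eta\sigma(z_t)+\eta y_t\sigma(-z_t),\qquad z_{t+1}=u_t-z_t.$$

Of any two consecutive $z_t$, at least one is positive, and its increment exceeds $\eta/2$. So $y_t\to0$ geometrically.

Let $H(z)=\eta\sigma(z)-z$, which fixes $\rho$. For $z\ne\rho$, the number $\eta\sigma(z)$ lies strictly between $2z$ and $2\rho$, so $|H(z)-\rho|<|z-\rho|$. Also $H'(\rho)=2\rho\sigma(-\rho)-1\in(-1,1)$. By Lemma 5, $u_t=z_t+z_{t+1}\to2\rho$ geometrically. Summing over $t$ proves the claim. ∎

**Lemma 7 (Decoding the time).** *Let $K\ge3$ and $(P-1)\sigma(-2\eta)\ge3$, and define $y(t)$ as in Section A.4.2. For each $J\subseteq\mathbb Z_P$, some polynomial $F_J$ without constant term satisfies (7) for all $t\ge0$.*

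*Proof.* **Step 1: each pattern approaches a periodic regime.** Under pattern $i$, let $x_t=\theta_t(1)-\theta_t(2)$. Define

$$g_1(x)\doteq x+\eta\sigma(-x),\qquad g_2(x)\doteq x-\eta\sigma(x).$$

Reinforcing $a\in\{1,2\}$ sends $x_t$ to within $\eta y_i(t)$ of $g_a(x_t)$. Action 1 sends it to at least $g_1(x_t)$, and action 2 lowers it by at most $\eta$.

By the choice of $P$, a run of $P-1$ reinforcements of action 1 takes any $x\ge-\eta$ to at least $2\eta$. So $x_t\ge2\eta$ at every reinforcement of action 2 after the first. Each of these adds at least $\eta/2$ to $\theta(2)$. Hence $y_i(t)\to0$ geometrically.

On $[\eta,\infty)$ we have $g_1'=g_2'=1-\eta\sigma(x)\sigma(-x)\in(0,1)$. The map $H=g_1^{\circ(P-1)}\circ g_2$ sends $[2\eta,\infty)$ into itself and has $0<H'<1$ there. Moreover, $H(x)-x\to-\eta$ as $x\to\infty$. So $H$ has a unique fixed point $x_*$ in this interval.

Both $g_a$ are Lipschitz, so Lemma 5 applies along $t\equiv i\pmod P$. It follows that $\pi_t(a_t)-p_{t-i}\to0$ geometrically, where $(p_k)$ is the $P$-periodic sequence given by

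$$p_0=\sigma(-x_*),\qquad p_k=\sigma\big(g_1^{\circ(k-1)}(g_2(x_*))\big)\quad(1\le k<P).$$

In particular, $p_1<p_2<\dots<p_{P-1}$.

**Step 2: the ratios identify the phase.** Let $f(p)\doteq p(e^{\eta(1-p)}-1)$. Each step divides $y_i(t)$ by $1+f(\pi_t(a_t))$. Over a full period, the limiting product of these factors does not depend on $i$, and the errors are summable. So $z(t)\doteq y(t)/y_0(t)$ converges along each class $t\equiv j\pmod P$ to a positive vector $z^{(j)}$, with

$$\frac{z_i^{(j+1)}}{z_i^{(j)}}=\frac{1+f(p_j)}{1+f(p_{j-i})}.$$

We claim that these $P$ vectors are distinct. Otherwise $z^{(j)}=z^{(j+d)}$ for some $j$ and some $1\le d\le P/2$. Then $\prod_{k=0}^{d-1}(1+f(p_{j-i+k}))$ does not depend on $i$. Comparing consecutive values of $i$ gives $f(p_{k+d})=f(p_k)$ for all $k$.

The derivative $f'(p)=(1-\eta p)e^{\eta(1-p)}-1$ is positive at $0$, strictly decreasing for $p\le1/\eta$, and negative afterwards. So $f$ increases strictly up to some $p_*$ and then decreases strictly. The hypothesis on $P$ gives $P\ge7$, and thus $d+2\le P-1$. The equalities for $k=1,2$ then force $p_1<p_2<p_*<p_{1+d}<p_{2+d}$. But this gives

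$$f(p_1)<f(p_2)=f(p_{2+d})<f(p_{1+d})=f(p_1),$$

a contradiction.

**Step 3: interpolation.** Let $\chi(t)=1$ if $t\bmod P\in J$, and $\chi(t)=-1$ otherwise. Since the $z^{(j)}$ are distinct, some polynomial $Q$ of degree less than $P$ satisfies $Q(z^{(j)})=\chi(j)$ for all $j$. Then $\chi(t)-Q(z(t))\to0$.

The sequence $y_0(t)$ decreases strictly to $0$. Linear interpolation therefore gives a continuous function on $[0,1]$ that equals $\chi(t)-Q(z(t))$ at $y_0(t)$, for every $t\ge0$. By the Weierstrass theorem, some polynomial $R$ is uniformly within $1/2$ of this function. Set

$$F_J(y)\doteq y_0^P\big(Q(y/y_0)+R(y_0)\big).$$

This is a polynomial without constant term. It satisfies $|F_J(y(t))/y_0(t)^P-\chi(t)|\le1/2$ for all $t\ge0$, which proves (7). ∎
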